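\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\title{Uniform Equilibria of Stochastic Games\\ with Variance Criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study finite stochastic games in which each player minimizes their own
combination of an average cost and a team variance, where the variance is
taken about the realized team mean. Interests may conflict, and the dynamics
may be coupled and non-ergodic. Stationary equilibria can then fail to exist.
We look for a uniform $\eps$-equilibrium, that is, a single joint policy that
is an approximate Nash equilibrium for all sufficiently long horizons. When
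states and actions are public, we prove existence for every two-player game,
for every irreducible $n$-player game, and for every $n$-player game with a
mediator who acts during a bounded number of epochs. For general $n$-player
games without a mediator, we reduce the problem to the existence of
$\eps$-equilibria for shift-invariant Borel payoffs. We also prove existence
for separately controlled chains with local observations and local rewards.
The results extend to continuous concave functions of the empirical
frequencies. Concavity is the exact condition: every continuous non-concave
function of an average reward vector fails already in a one-player game.
\end{abstract}

\textbf{Keywords}: stochastic game, team variance, uniform equilibrium,
pseudo mean, minmax value

\section{Introduction}

Variance is a standard measure of the instability of a reward stream. Its
long-run optimization in Markov decision processes (MDPs) is studied by Filar
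et al.\ (1989), Baykal-G\"ursoy and Ross (1992), and Sobel (1994), among
others. Deviations can be measured from the realized long-run mean or from its
expectation. Br\'azdil et al.\ (2013) call these criteria the local and the
hybrid variance. They coincide under ergodic stationary policies.

Less is known for several decision-makers. Xia (2025) introduces the team
variance of $n$ players and writes it as a minimum of ordinary average costs
over a pseudo team mean. This gives a stationary pure Nash equilibrium when
the chains are separately controlled and ergodic and all players have the
same objective. Hu and Xia (2025) allow coupled dynamics, but keep ergodicity
and the common objective. In both papers the equilibrium is a joint optimum.
That argument is unavailable once, for example, each microgrid cares about
its own bill as well as the variance. There is also a real obstruction.
Variance is concave in the underlying distribution, so a variance-averse
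player dislikes randomizing, and even one-shot equilibria can disappear
(compare Crawford, 1990). Convex Markov games (see Barakat et al., 2026) have
the opposite curvature.

For risk-neutral players, the standard long-run solution concept is the
uniform equilibrium. Mertens and Neyman (1981) prove its existence in zero-sum
games, and Vieille (2000) in two-player games. Solan and Vieille (2002) prove
it for $n$ players with a correlation device. These theorems concern payoffs
that are linear in the empirical frequencies.

The closest results for nonlinear criteria concern Borel payoffs of the
infinite play. Flesch and Solan (2022a) obtain $\eps$-equilibria for two
players with shift-invariant payoffs. Mashiah-Yaakovi (2015) and Flesch and
Solan (2022b) obtain correlated $\eps$-equilibria for $n$ players. The recent
preprint \emph{Approximate Equilibria in Multiplayer Blackwell Games} (2027)
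addresses Nash $\eps$-equilibria for any finite number of players. Such
results apply to the upper limit of the sample variance. They give no
guarantee at a finite horizon, since a deviator need only suffer along some
random sequence of horizons. Indeed, they apply equally to non-concave
criteria, for which we show that uniform equilibria can fail to exist.

In this paper, we prove that uniform equilibria exist under variance criteria
centered at the realized mean. Theorem~\ref{thm_main} extends the theorems of
Vieille and of Solan and Vieille to all continuous concave costs of the
empirical frequencies, with public states and actions and no assumption on
the transitions. It also gives Nash equilibria for irreducible $n$-player
games, under both ways of centering. For $n\ge3$ with arbitrary transitions
and no mediator, our result is conditional: it assumes that $n$-player games
with shift-invariant Borel payoffs have $\eps$-equilibria. As we understand
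it, the 2027 preprint supplies this for every $n$. We have not verified that
preprint, and none of our unconditional statements uses it.
Theorem~\ref{thm_local} treats separately controlled chains with local
observations, without ergodicity or a common objective.
Theorem~\ref{thm_converse} shows that concavity is necessary. Thus, among
continuous functions of an average reward vector, those that admit uniform
equilibria in all two-player games are exactly the infima of affine
functions, which is the structure behind the pseudo team mean.

The proof has two main steps. The first is a threat that works at every long
horizon. The punishers track the pseudo mean of the deviator and restart a
Mertens--Neyman policy as it moves. Steering in blocks goes back to Blackwell
(1956), Shimkin and Shwartz (1993), and Milman (2006). The difficulty here is
that a policy suited to one pseudo mean can lead irreversibly to states that
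are bad for another. We resolve it by a fixed point of stopping problems,
which gives one function of the state that can be protected for all pseudo
means. The second step extracts, from one typical play, an equilibrium with
convergent frequencies. We borrow the use of solved states and of perturbed
actions from Vieille (2000), the mediator from Solan and Vieille (2002) and
Flesch and Solan (2022b), and the identification of deviators from Alon et
al.\ (2022).

Section~\ref{sec_model} defines the model. Section~\ref{sec_results} contains
the theorems and their proofs. Section~\ref{sec_examples} gives two examples,
and Section~\ref{sec_conclusion} concludes.

\section{Problem Formulation}\label{sec_model}

The players are $\mathcal I=\{1,\dots,n\}$. The state space $\mathcal S$ and
the joint action space $\mathcal A=\times_i\mathcal A_i$ are finite, and the
transition law is $p(s'|s,a)$. Except in Theorem~\ref{thm_local}, the history
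$h_t=(s_0,a_0,\dots,s_t)$ is public. A policy $u_i$ maps histories to
distributions on $\mathcal A_i$, and the players randomize independently. We
write $\alpha=(\alpha_1,\dots,\alpha_n)$ for a profile of mixed actions,
identify it with its product distribution, and extend functions of $a$ to
$\alpha$ by expectation. Under a joint policy $u$, we put $\alpha_t=u(h_t)$.
For $v:\mathcal S\to\mathbb R$, let $Pv(s,a)=\sum_{s'}p(s'|s,a)v(s')$. The
norm $\|\cdot\|$ is the maximum norm.

Let $\mathcal X$ be the set of distributions on $\mathcal S\times\mathcal A$,
and let $x_T\in\mathcal X$ be the empirical distribution of $(s_t,a_t)$ over
$0\le t<T$. We call $x\in\mathcal X$ \emph{invariant} if
$\sum_a x(s',a)=\sum_{s,a}x(s,a)p(s'|s,a)$ for all $s'$. Player $i$ has a cost
function $F_i:\mathcal X\to\mathbb R$ and at horizon $T$ minimizes
\[
J^u_{i,T}(s):=\E^u_s[F_i(x_T)].
\]
Our main example has rewards $r_j$, a stage cost $\ell_i$, a weight
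$\beta_i\ge0$, and a nonempty team $\mathcal K_i\subseteq\mathcal I$:
\begin{equation}\label{eq_var}
F_i(x)=\sum_{s,a}x(s,a)\Big[\ell_i(s,a)+\beta_i\sum_{j\in\mathcal K_i}
\big(r_j(s,a)-\mu_i(x)\big)^2\Big],\qquad
\mu_i(x)=\frac1{|\mathcal K_i|}\sum_{j\in\mathcal K_i}r_j\cdot x .
\end{equation}
If $\mu_i(x)$ is replaced by a pseudo mean $y$, the expression becomes linear
in $x$, and its minimum over $y$ is $F_i(x)$ (Xia, 2025, Lemma~1). Hence
(\ref{eq_var}) satisfies the following assumption.

\begin{assumption}\textbf{(Concave costs)}\label{assm}
Every $F_i$ is continuous and concave on $\mathcal X$.
\end{assumption}

Centering at the expected mean gives the criterion
$\tilde J^u_{i,T}(s):=F_i(\E^u_s[x_T])$. The team variance of Xia (2025) is
its limit for $\ell_i=0$, $\beta_i=1$, and $\mathcal K_i=\mathcal I$. The two
criteria have the same limit whenever $x_T$ has a deterministic limit.

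A joint policy $u$ is a \emph{uniform $\eps$-equilibrium} at $s$, with cost
$\gamma\in\mathbb R^n$, if there is $T_0$ such that
\begin{equation}\label{eq_def}
J^u_{i,T}(s)\le\gamma_i+\eps
\quad\text{and}\quad
J^{(u_i',u_{-i})}_{i,T}(s)\ge\gamma_i-\eps
\qquad\text{for all } T\ge T_0,\ i\in\mathcal I,\ u_i'.
\end{equation}
We call it \emph{steady} if, in addition, $x_T$ converges with probability at
least $1-\eps$ under $u$. A \emph{mediator} privately recommends an action to
each player before an epoch and publishes all recommendations after it. The
same definitions apply to the game with a mediator.

Finally, we name the property used in our reduction. A function of the
infinite play is \emph{shift-invariant} if deleting the first epoch does not
change it.

\medskip\noindent
\textbf{Property $(\mathrm E_n)$.} \emph{Every $n$-player stochastic game with
finite state and action spaces, public histories, and bounded, Borel,
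shift-invariant costs has a Nash $\eps$-equilibrium for the expected costs,
for every initial state and every $\eps>0$.}

\medskip
Property $(\mathrm E_2)$ is Theorem~2.20 of Flesch and Solan (2022a). Adding a
dummy player gives $(\mathrm E_1)$.

\section{Main Results}\label{sec_results}

Until the end of the proof of Theorem~\ref{thm_main}, we take the costs to be
of the form
\begin{equation}\label{eq_form}
F_i(x)=\min_{y\in Y_i}c_i^y\cdot x ,
\end{equation}
where $Y_i$ is a compact convex subset of a Euclidean space, and
$c_i^y(s,a)\in[0,1]$ is convex and continuously differentiable in $y$. We
still call $y$ a pseudo mean. After affine rescaling, (\ref{eq_var}) has this
form with $Y_i$ an interval. So does any minimum of finitely many linear
functions, with $Y_i$ a simplex. Every continuous concave function on
$\mathcal X$ is a uniform limit of such minima, and a uniform error $\eps$ in
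the costs adds only $\eps$ in (\ref{eq_def}). Thus (\ref{eq_form}) loses no
generality. It makes $F_i$ a $[0,1]$-valued function that is 1-Lipschitz for
$\|\cdot\|_1$.

We first determine the cost that the other players can impose on player $i$,
and drop the index $i$ from $F,Y,c$. For $y\in Y$ and $\lambda\in(0,1)$, define
\[
Q^y_\lambda v(s,a)=\lambda c^y(s,a)+(1-\lambda)Pv(s,a),\qquad
\mathcal T^y_\lambda v(s)=\max_{\alpha_{-i}}\min_{a_i}
Q^y_\lambda v(s,a_i,\alpha_{-i}).
\]
Given a stopping cost $w:\mathcal S\to[0,\infty)$, the contraction principle
gives a unique solution of
\begin{equation}\label{eq_stop}
v^y_\lambda=\min\{w,\ \mathcal T^y_\lambda v^y_\lambda\}.
\end{equation}
It takes values in $[0,1]$, is nondecreasing in $w$, and is 1-Lipschitz in $w$
and in $c^y$. As a function of $\lambda$, it is bounded and semialgebraic. It
is therefore a convergent power series in some root of $\lambda$ near $0$, as
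in Bewley and Kohlberg (1976). In particular, the limit
$v_0^y=V^y[w]:=\lim_{\lambda\downarrow0}v^y_\lambda$ exists. Moreover, for fixed $w$
and finitely many $y$, there is $\kappa\in(0,1/2]$ such that
\begin{equation}\label{eq_holder}
\|v^y_\lambda-v^y_{\lambda'}\|=O(|\lambda^\kappa-\lambda'^\kappa|)
\qquad\text{for all small }\lambda,\lambda'\ge0 .
\end{equation}

For $\delta\ge0$, let $W^\delta$ be the greatest solution in
$[0,1]^{\mathcal S}$ of
\begin{equation}\label{eq_fix}
\boxed{\ W^\delta(s)=\min_{y\in Y}V^y[W^\delta+\delta](s),\qquad s\in\mathcal S.\ }
\end{equation}
It exists by Tarski's fixed point theorem and is nondecreasing in $\delta$.
Informally, player $i$ selects a pseudo mean and may replace it later for a
fee $\delta$. We put $W=W_i:=W^0$. The limit of $W^\delta$ as
$\delta\downarrow0$ is at least $W$ and solves (\ref{eq_fix}) with $\delta=0$,
so it equals $W$. From (\ref{eq_stop}) and (\ref{eq_fix}),
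\begin{equation}\label{eq_sandwich}
W^\delta\le V^y[W^\delta+\delta]\le W^\delta+\delta,
\quad\text{and in particular}\quad V^y[W]=W,\qquad y\in Y .
\end{equation}

The next lemma is a quantitative form of the counter of Mertens and Neyman
(1981); see Neyman (2003) for the $n$-player minmax.

\begin{lemma}\label{lem_counter}
Fix $w$, a finite set $Y'\subseteq Y$, and $\kappa$ as in (\ref{eq_holder}). Put
\[
\lambda(z)=z^{-1-\kappa},\qquad \psi(z)=z^{-\kappa}/\kappa,\qquad
\eta=M^{-\kappa^2/2}.
\]
For all sufficiently large $M$, the following holds for $y\in Y'$, $z\ge M$,
and $\chi\in\{1,-1\}$. First, $\lambda(z)\le\eta$ and
$\|v^y_{\lambda(z)}-v^y_0\|+\psi(z)\le\eta$. Second, let $a\sim\alpha$ and
$s'\sim p(\cdot|s,a)$, and put
\[
z'=\max\{M,\ z+\chi(c^y(s,a)-v_0^y(s'))+\eta\},\qquad
U(s,z)=\chi v^y_{\lambda(z)}(s)-\psi(z).
\]
Then
\begin{equation}\label{eq_count}
z'-z\le\chi(c^y(s,a)-v^y_0(s'))+\eta+\one\{z'=M\}.
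\end{equation}
If $\chi\big[Q^y_{\lambda(z)}v^y_{\lambda(z)}(s,\alpha)-v^y_{\lambda(z)}(s)\big]\ge0$,
then also
\begin{equation}\label{eq_drift}
\E[U(s',z')]-U(s,z)\ge\lambda(z)\eta/2 .
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from (\ref{eq_holder}). Inequality (\ref{eq_count}) is
an equality if $z'>M$. If $z'=M$, its left side is nonpositive and its right
side is nonnegative.

For (\ref{eq_drift}), omit $y$ and write $\lambda=\lambda(z)$. We have
\[
\E[v_\lambda(s')]-v_\lambda(s)=Q_\lambda v_\lambda(s,\alpha)-v_\lambda(s)
-\lambda\E[c(s,a)-v_\lambda(s')].
\]
Since $\chi(c(s,a)-v_0(s'))\le z'-z-\eta$, the hypothesis gives
\[
\chi\E[v_\lambda(s')-v_\lambda(s)]\ge
\lambda\eta-\lambda\E[z'-z]-O(\lambda^{1+\kappa}).
\]
Because $|z'-z|\le2$, (\ref{eq_holder}) and Taylor's formula give
\[
\|v_{\lambda(z')}-v_\lambda\|=O(\lambda z^{-\kappa^2}),\qquad
\psi(z)-\psi(z')=\lambda(z'-z)+O(\lambda/z).
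\]
Adding these estimates, the left side of (\ref{eq_drift}) is at least
$\lambda(\eta-O(M^{-\kappa^2}))=\lambda(\eta-O(\eta^2))$.
\end{proof}

By (\ref{eq_sandwich}), the same function $W$ serves for every pseudo mean.
This lets the other players change the pseudo mean infinitely often.

\begin{lemma}\label{lem_threat}
For every $\eps>0$, there are policies $u_{-i}$ and a constant $K$ such that
\[
T\,J^{(u_i,u_{-i})}_{i,T}(s)\ge T\,(W_i(s)-\eps)-K
\qquad\text{for all } s,\ u_i,\ T\ge1 .
\]
\end{lemma}

\begin{proof}
Choose a finite $Y'\subseteq Y$ such that every $c^y$ is within $\eps/4$ of
some $c^{y'}$ with $y'\in Y'$. We use Lemma~\ref{lem_counter} with $w=W$ and
$\chi=1$, so that $v_0^y=W$.

First, we define a block with parameters $y\in Y'$ and a large integer $M$.
It lasts $L=M^3$ epochs, and its counter starts at $z_0=M$. At each epoch, the
other players use a maximizer in
$\mathcal T^y_{\lambda(z_t)}v^y_{\lambda(z_t)}(s_t)$. By (\ref{eq_stop}),
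inequality (\ref{eq_drift}) holds whatever player $i$ does. Thus
$U(s_t,z_t)$ is a submartingale within $\eta$ of $W(s_t)$, and
\begin{equation}\label{eq_block1}
\E[W(s_t)]\ge W(s_0)-2\eta,\qquad t\le L .
\end{equation}
Summing (\ref{eq_drift}) gives $\E\sum_{t<L}\lambda(z_t)\le6/\eta$. So the
expected number of $t\le L$ with $z_t=M$ is at most
$1+6M^{1+\kappa}/\eta\le M^2$. Summing (\ref{eq_count}) and using $z_L\ge z_0$,
we obtain
\begin{equation}\label{eq_block2}
\E\sum_{t<L}c^y(s_t,a_t)\ge L(W(s_0)-3\eta)-M^2\ge L(W(s_0)-4\eta).
\end{equation}

Second, we track the pseudo mean. Starting from a fixed $y_0$, let $y_{t+1}$
be the projection onto $Y$ of $y_t-\rho_t\nabla_yc^{y_t}(s_t,a_t)$, where
$\rho_t=\log(t+3)/(t+3)$. Projected gradient descent with decreasing steps on
uniformly Lipschitz convex functions over a compact convex set has regret
$O(1/\rho_T+\sum_{t<T}\rho_t)$ (Zinkevich, 2003). Hence, uniformly over plays,
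\begin{equation}\label{eq_regret}
T F(x_T)\ge\sum_{t<T}c^{y_t}(s_t,a_t)-o(T).
\end{equation}

Third, we concatenate blocks $k=k_0,k_0+1,\dots$ with $M_k=k^m$, where
$m=\lceil4/\kappa^2\rceil$. Then $\eta_k\le k^{-2}$ and $L_k=k^{3m}$. We take
$k_0$ so large that the block estimates apply and
$6\sum_{k\ge k_0}k^{-2}\le\eps/4$. Block $k$ starts at a time $t_k$ of order
$k^{3m+1}$. It uses a parameter $\hat y_k\in Y'$ with
$\|c^{\hat y_k}-c^{y_{t_k}}\|\le\eps/4$. All these quantities are functions of
the public history, so the other players need no correlation.

During block $k$, the point $y_t$ moves by $O(L_k\rho_{t_k})=O(\log k/k)$.
Also, the blocks completed by time $T$ cover $T-o(T)$ epochs. By
(\ref{eq_block1}), $\E[W(s_{t_k})]\ge W(s)-2\sum_{j\ge k_0}j^{-2}$ for every
$k$. By (\ref{eq_block2}), the expected average of $c^{\hat y_k}$ over block
$k$ is therefore at least $W(s)-\eps/4$. Now (\ref{eq_regret}) gives
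$J_{i,T}\ge W(s)-\eps/2-o(1)$, uniformly in $u_i$. The constant $K$ absorbs
the finitely many horizons at which this is less than $W(s)-\eps$.
\end{proof}

To \emph{punish} player $i$ will mean to start the policies of
Lemma~\ref{lem_threat}. Next we show that player $i$ can defend the level
$W_i$ for the cost
\[
\varphi_i:=\limsup_{T\to\infty}F_i(x_T).
\]

\begin{lemma}\label{lem_defend}
For every $\eps>0$, there are numbers $Z_{i,t}=Z_i(h_t)$ and one-shot costs
$q_i(h_t,a)$ with
\[
|Z_{i,t}-W_i(s_t)|\le\eps,\qquad |q_i(h_t,a)-PW_i(s_t,a)|\le\eps,
\]
that have the following property. Suppose that, at every history, $u_i(h_t)$
minimizes $q_i(h_t,\cdot,u_{-i}(h_t))$. Then $Z_{i,t}$ is a supermartingale
under $u$, and $\varphi_i\le\lim_tZ_{i,t}+\eps$ almost surely.
\end{lemma}

\begin{proof}
Choose $0<\delta\le\eps/8$ with $\|W^\delta-W\|\le\eps/4$, and put
$w=W^\delta+\delta$. For each $s$, let $y(s)$ attain the minimum in
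(\ref{eq_fix}). We use Lemma~\ref{lem_counter} for these pseudo means, with
$\chi=-1$ and $\eta\le\delta/4$.

Start with $y_0=y(s_0)$ and $z_0=M$. After epoch $t$, update the counter using
$y_t$, and write $\lambda_t=\lambda(z_t)$. If
$v^{y_t}_{\lambda_{t+1}}(s_{t+1})=w(s_{t+1})$, put $y_{t+1}=y(s_{t+1})$ and call
this a switch. Otherwise put $y_{t+1}=y_t$. Define
\[
Z_t=v^{y_t}_{\lambda_t}(s_t)+\psi(z_t),\qquad
q(h_t,a)=Q^{y_t}_{\lambda_t}v^{y_t}_{\lambda_t}(s_t,a).
\]
The two approximation bounds follow from (\ref{eq_sandwich}) and the first
claim of Lemma~\ref{lem_counter}.

For all $s$ and $z\ge M$, we have
$v^{y(s)}_{\lambda(z)}(s)\le W^\delta(s)+\eta\le w(s)-\delta/2$. Hence a switch
lowers $Z$ by at least $\delta/2$, and $v^{y_t}_{\lambda_t}(s_t)<w(s_t)$ at
every epoch. By (\ref{eq_stop}),
\[
v^{y_t}_{\lambda_t}(s_t)=\mathcal T^{y_t}_{\lambda_t}v^{y_t}_{\lambda_t}(s_t)
\ge q(h_t,\alpha_t),
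\]
where the inequality holds because player $i$ uses a best reply. So
(\ref{eq_drift}) applies and gives
\[
\E\big[Z_{t+1}+\tfrac\delta2\one\{\text{switch at }t+1\}\,\big|\,h_t\big]
\le Z_t-\lambda_t\eta/2 .
\]
Since $Z$ is bounded, almost surely $Z_t$ converges, there are finitely many
switches, and $z_t=M$ only finitely often. Let $y$ be the final pseudo mean.
Summing (\ref{eq_count}) and using $z_T\ge M$, we get
\[
\varphi_i\le\limsup_Tc^y\cdot x_T\le\limsup_tv_0^y(s_t)+\eta
\le\lim_tZ_t+2\eta .\qedhere
\]
\end{proof}

By optional stopping, for every $u_{-i}$ and every stopping time $\theta$,
\begin{equation}\label{eq_defend}
\inf_{u_i}\E_s^{(u_i,u_{-i})}\big[W_i(s_\theta)\one\{\theta<\infty\}
+\varphi_i\one\{\theta=\infty\}\big]\le W_i(s).
\end{equation}

\noindent\textbf{Remark 1.} By Lemma~\ref{lem_threat}, Fatou's lemma, and
(\ref{eq_defend}), $W_i$ is the minmax value of $\varphi_i$. Equation
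(\ref{eq_fix}) extends the bilevel formula of Xia (2025). Suppose that, for
each $y$, the fixed point $g_\lambda$ of $\mathcal T^y_\lambda$ tends to a
constant $g(y)$. Then $V^y[w]\le g(y)$ for every $w$. For constant $w$, the
function $g_\lambda-(\max g_\lambda-w)^+$ is a subsolution of (\ref{eq_stop}),
so $V^y[w]=\min\{w,g(y)\}$. Hence $W=\min_yg(y)$ in this case.

\medskip
A threat requires a suspect. The following lemma and its proof are adapted
from Alon et al.\ (2022). We include the proof because we need chance moves
and a verdict in finite time.

\begin{lemma}\label{lem_blame}
Fix an initial state, a joint policy $u$, and a stopping time $\tau$ with
$\Pb^u(\tau<\infty)\le\delta$. There is a rule that blames one player as a
function of $h_\tau$ such that, for all $i$ and $u_i'$,
\[
\Pb^{(u_i',u_{-i})}(\tau<\infty\text{ and a player other than $i$ is blamed})
\le2n^2\sqrt\delta .
\]
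\end{lemma}

\begin{proof}
Fix one deviation for each player. For a possible value $h$ of $h_\tau$, let
$\pi(h)$, $\pi_i(h)$, and $\pi_{ij}(h)$ be its probabilities when nobody, only
$i$, and exactly $i$ and $j$ deviate. Each is a product of a chance factor and
one factor per player, so $\pi_i\pi_j=\pi\pi_{ij}$ for $i\ne j$. Blame a player
$j$ who maximizes $\pi_j(h)$. By the Cauchy--Schwarz inequality, for $i\neq j$,
\[
\pi_i(j\text{ is blamed})\le\sum_h\sqrt{\pi_i(h)\pi_j(h)}
=\sum_h\sqrt{\pi(h)\pi_{ij}(h)}\le\sqrt\delta .
\]
So the sum over $i$ of the error probabilities is at most $n^2\sqrt\delta$.

This sum is affine and continuous in $(\pi_i)_i$, which ranges over a convex
set by Kuhn's theorem. It is also affine and continuous in a randomized rule,
which ranges over a compact product of simplices. By Sion's minimax theorem,
one randomized rule achieves the bound against all deviations. Selecting its
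most probable verdict at most doubles each error probability.
\end{proof}

We now turn a single play into an equilibrium. Define
\[
d_i(s,\alpha)=\min\Big\{W_i(s),\ \min_{b\in\mathcal A_i}PW_i(s,b,\alpha_{-i})\Big\},
\]
and let $\mathcal D_\eps$ be the event that
$\varphi_i\le\liminf_td_i(s_t,\alpha_t)+\eps$ for every $i$.

\begin{lemma}\label{lem_steady}
Let $\eps\in(0,1)$. Under any joint policy, almost every play in
$\mathcal D_\eps$ has the following properties. The set $C$ of states visited
infinitely often is closed under some stationary deterministic joint policy.
Moreover, there is $x^*\in\mathcal X$ such that every state of $C$ has a
uniform $6\eps$-equilibrium with cost $(F_i(x^*))_i$ under which $x_T\to x^*$
with probability at least $1-\eps$.
\end{lemma}

\begin{proof}
Let $B$ be the set of pairs $(s,a)$ that occur infinitely often. Write
$e_s\otimes\alpha\in\mathcal X$ for the law of $(s,a)$ when $a\sim\alpha$. The
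strong law for martingales and the conditional Borel--Cantelli lemma show that
the following hold almost surely.
\begin{itemize}
\item[(i)] $x_T-\frac1T\sum_{t<T}e_{s_t}\otimes\alpha_t\to0$, and every limit
point of $x_T$ is invariant.
\item[(ii)] Every transition that occurs has positive probability, and
$p(C|s,a)=1$ for $(s,a)\in B$.
\item[(iii)] If, for some integer $m\ge1$, there are infinitely many $t$ with
$(s_t,a_t)=(s,a)$ and $\alpha_t(b)\ge\alpha_t(a)/m$, then $(s,b)\in B$.
\end{itemize}
For (iii), the hypothesis forces $\sum_t\one\{s_t=s\}\alpha_t(b)=\infty$ almost
surely. Fix a play in $\mathcal D_\eps$ that satisfies (i)--(iii). From now on,
$B$, $C$, and $\varphi_i$ refer to this play. The first claim follows from (ii).

\emph{Step 1: a target frequency.} Call $(s,\alpha)$ \emph{admissible} if
$\{s\}\times\supp\alpha\subseteq B$ and $d_i(s,\alpha)\ge\varphi_i-2\eps$ for all
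$i$. Along a subsequence, the empirical distributions of $(s_t,\alpha_t)$
converge weakly to some $\nu$. By (i), $x_T$ converges along it to the
invariant point $x=\int e_s\otimes\alpha\,d\nu$. Thus $F_i(x)\le\varphi_i$ and
$\supp x\subseteq B$. Each $(s,\alpha)\in\supp\nu$ is a limit point of
$(s_t,\alpha_t)$ and satisfies $\{s\}\times\supp\alpha\subseteq\supp x$, so it is
admissible. By Carath\'eodory's theorem, $x$ is a finite mixture of points
$e_s\otimes\alpha$ with $(s,\alpha)$ admissible.

The chain associated with $x$ may have several recurrent classes, so we
connect them. For $(s,a)\in B$, let $\alpha$ be a limit of $\alpha_t$ along a
sequence of epochs at which $(s,a)$ occurs. Obtain $\alpha^{s,a}$ by letting
each player $j$ use $a_j$ with probability $\eps/n$ and $\alpha_j$ otherwise.
This changes $d_i$ by at most $\eps$. If $b\in\supp\alpha^{s,a}$, then
\[
\alpha_t(b)\ge\alpha_t(a)\prod_{j:\,b_j\ne a_j}\alpha_{t,j}(b_j),
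\]
and the product has a positive limit along those epochs. By (iii),
$(s,b)\in B$. Hence $(s,\alpha^{s,a})$ is admissible.

Consider the chain that, in state $s\in C$, uses $\alpha^{s,a}$ for a uniformly
chosen $a$ with $(s,a)\in B$. It stays in $C$. It is irreducible on $C$,
because our play eventually uses only pairs in $B$ and keeps visiting all of
$C$. Let $x^\circ$ be its stationary state-action law, and put
\[
x^*=(1-\eps/2)x+(\eps/2)x^\circ,\qquad \gamma_i=F_i(x^*)\le\varphi_i+\eps .
\]
Then $x^*$ is invariant, and the conditional laws $x^*(\cdot|s)$ induce an
irreducible chain on $C$. Also $x^*=\int e_s\otimes\alpha\,d\nu^*$ for a
distribution $\nu^*$ on finitely many admissible pairs. Every state of $C$
appears in these pairs, and they all satisfy
\begin{equation}\label{eq_safe}
d_i(s,\alpha)\ge\gamma_i-3\eps,\qquad i\in\mathcal I .
\end{equation}

\emph{Step 2: the policy.} For each $s\in C$, fix a deterministic sequence in
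$\supp\nu^*(\cdot|s)$ with limiting frequencies $\nu^*(\cdot|s)$. Let $u^\circ$
use its $k$th term at the $k$th visit to $s$. Start from a state of $C$. Under
$u^\circ$, almost surely every limit point of $x_T$ is invariant, is supported
on $C\times\mathcal A$, and has conditional laws $x^*(\cdot|s)$. By
irreducibility, $x_T\to x^*$ almost surely.

Choose $\delta>0$ with $2n^2\sqrt\delta\le\eps$. Choose $N\ge1$ such that, with
probability at least $1-\delta$, we have $\|x_T-x^*\|_1\le\eps$ for all
$T\ge N$. Let $\tau$ be the first $t\ge1$ at which either $a_{t-1}$ was outside
the prescribed support, or $t\ge N$ and $\|x_t-x^*\|_1>\eps$. The players
follow $u^\circ$ until $\tau$, and then punish the player blamed by
Lemma~\ref{lem_blame}. Without a deviation, $x_T\to x^*$ with probability at
least $1-\eps$, and $J_{i,T}\le\gamma_i+2\eps$ for $T\ge N$.

\emph{Step 3: deviations.} Suppose that player $i$ deviates. Let $x_{t,T}$ be
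the empirical distribution over epochs $t,\dots,T-1$. Concavity gives
\begin{equation}\label{eq_super}
TF_i(x_T)\ge tF_i(x_t)+(T-t)F_i(x_{t,T}).
\end{equation}
In particular, $tF_i(x_t)$ is nondecreasing. For $t\le\tau$, we have
$tF_i(x_t)\ge t(\gamma_i-\eps)-N$. This is trivial for $t\le N$, and otherwise
follows from $\|x_{t-1}-x^*\|_1\le\eps$. Apply (\ref{eq_super}) at
$t=\tau\wedge T$, together with Lemmas~\ref{lem_threat} and \ref{lem_blame}:
\begin{equation}\label{eq_dev}
TJ_{i,T}\ge\E\big[(\tau\wedge T)(\gamma_i-\eps)
+(T-\tau)^+(W_i(s_\tau)-\eps)\big]-N-K-\eps T .
\end{equation}

For $t<\tau$, condition on $h_t$ and on the action of player $i$. If this
action is outside the prescribed support, then $\tau=t+1$, and the conditional
mean of $W_i(s_{t+1})$ is at least $\gamma_i-3\eps$ by (\ref{eq_safe}).
Otherwise $s_{t+1}\in C$, and $W_i(s_{t+1})\ge\gamma_i-3\eps$, again by
(\ref{eq_safe}). Therefore
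\[
\E\big[\one\{\tau=t+1\}(W_i(s_\tau)-\gamma_i+3\eps)\big]\ge0
\qquad\text{for every } t\ge0 .
\]
Substituting into (\ref{eq_dev}) gives $J_{i,T}\ge\gamma_i-5\eps-(N+K)/T$.
\end{proof}

We can now prove the existence theorem.

\begin{theorem}\label{thm_main}
Consider a finite stochastic game with public histories that satisfies
Assumption~\ref{assm}. A steady uniform $\eps$-equilibrium exists, for every
initial state and every $\eps>0$, in each of the following cases.
\begin{itemize}
\item[(a)] There are at most two players. More generally, there are $n$
players and Property $(\mathrm E_n)$ holds.
\item[(b)] There are $n$ players and a mediator. The mediator is needed only in
the first $N$ epochs, where $N$ depends on the game and on $\eps$.
\item[(c)] There are $n$ players, and every stationary deterministic joint
policy induces an irreducible chain. In this case, the policy can be chosen to
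be a uniform $\eps$-equilibrium for $\tilde J$ as well.
\end{itemize}
\end{theorem}

\begin{proof}
Let $R$ be the set of states at which, without a mediator, a steady uniform
$\eps$-equilibrium exists for every $\eps>0$. By compactness, each $s\in R$ has
a cost $\gamma(s)\in[0,1]^n$ that serves for every $\eps$. Fatou's lemma and
(\ref{eq_defend}) with $\theta=\infty$ give
\begin{equation}\label{eq_ir}
\gamma_i(s)\le W_i(s),\qquad s\in R .
\end{equation}
From now on, $\theta$ is the hitting time of $R$. Since $\mathcal S$ is finite,
there is $\eps_0\in(0,1)$ such that no state outside $R$ has a steady uniform
$6\eps_0$-equilibrium. Lemma~\ref{lem_steady} then implies
\begin{equation}\label{eq_null}
\Pb^u(\mathcal D_{\eps_0}\cap\{\theta=\infty\})=0
\qquad\text{for every joint policy } u .
\end{equation}
To \emph{settle} at $s\in R$ will mean to start a steady uniform
$\eps$-equilibrium with cost $\gamma(s)$. Deleting at most $N$ initial epochs
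changes $F_i(x_T)$ by at most $2N/T$. All terms $o(1)$ below refer to
$T\to\infty$ and are uniform over deviations.

\emph{Part (a).} Form an auxiliary game by making the states of $R$ absorbing.
Give player $i$ the cost $\varphi_i'=\gamma_i(s_\theta)$ if $\theta<\infty$, and
$\varphi_i'=\varphi_i$ otherwise. This cost is bounded, Borel, and
shift-invariant on the plays of the auxiliary game. By $(\mathrm E_n)$, that
game has a $\xi$-equilibrium $u$ for any $\xi>0$. Put $\gamma_i'=\E^u[\varphi_i']$.
Up to time $\theta$, we may regard $u$ as a policy of the original game.

We first show that $u$ reaches $R$ with high probability. Let $\tau_i$ be the
first $t<\theta$ at which
\[
\E^u[\varphi_i'|h_t]>d_i(s_t,\alpha_t)+\eps_0 .
\]
At such a history, player $i$ can use (\ref{eq_defend}) either immediately or
after one freely chosen action. By (\ref{eq_ir}), this achieves a conditional
cost of at most $d_i(s_t,\alpha_t)$, up to an arbitrarily small error. Hence
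$\eps_0\Pb^u(\tau_i<\infty)\le\xi$. By L\'evy's theorem,
$\E^u[\varphi_i'|h_t]\to\varphi_i'$ almost surely. So almost every play with
$\theta=\tau_1=\dots=\tau_n=\infty$ lies in $\mathcal D_{\eps_0}$. By
(\ref{eq_null}), $\Pb^u(\theta=\infty)\le n\xi/\eps_0$.

Put $\delta=2n\xi/\eps_0$, and take $\xi$ so small that $2n^2\sqrt\delta\le\eps<1$.
Then also $\xi\le\delta\le\eps$. Choose $N$ with $\Pb^u(\theta>N)\le\delta$. In
the original game, the players follow $u$ until $\theta\wedge N$. If
$\theta\le N$, they settle at $s_\theta$. Otherwise they punish the player
blamed at time $N$ by Lemma~\ref{lem_blame}.

Without a deviation, $J_{i,T}\le\gamma_i'+2\eps+o(1)$, and $x_T$ converges with
probability at least $1-2\eps$. Under a deviation $u_i'$,
\[
J_{i,T}\ge\E^{(u_i',u_{-i})}\big[\gamma_i(s_\theta)\one\{\theta\le N\}
+W_i(s_N)\one\{\theta>N\}\big]-2\eps-o(1).
\]
The expectation is at least $\gamma_i'-\xi$, because in the auxiliary game
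player $i$ could follow $u_i'$ until $N$ and then use (\ref{eq_defend}). We
have obtained a steady uniform $4\eps$-equilibrium.

\emph{Part (b).} Let $\eps\le\eps_0/4$, and take $Z_i$ and $q_i$ from
Lemma~\ref{lem_defend}. At each history, let $u(h_t)$ be a Nash equilibrium of
the one-shot game with costs $q_i(h_t,\cdot)$. The lemma then applies to all
players at once. Every action used by player $i$ minimizes $q_i$, so
\begin{equation}\label{eq_obey}
\E^u[Z_{i,t+1}|h_t,a_{i,t}]\le\min_bPW_i(s_t,b,\alpha_{t,-i})+3\eps .
\end{equation}
The nonnegative terms $Z_{i,t}-\E^u[Z_{i,t+1}|h_t]$ have a finite expected sum,
so they tend to zero almost surely. Together with
$Z_{i,t}\le W_i(s_t)+\eps$, this gives
$\lim_tZ_{i,t}\le\liminf_td_i(s_t,\alpha_t)+3\eps$. Hence
\begin{equation}\label{eq_full}
\Pb^u(\mathcal D_{4\eps})=1 .
\end{equation}
By (\ref{eq_null}), $\theta<\infty$ almost surely. Put
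$\Gamma_i=\gamma_i(s_\theta)$, and choose $N$ with $\Pb^u(\theta>N)\le\eps$.

Before $\theta\wedge N$, the mediator draws the recommendations from $u(h_t)$.
The first player who disobeys is punished, with ties broken by index. If all
obey and $\theta\le N$, the players settle at $s_\theta$. If all obey and
$\theta>N$, they continue arbitrarily. Without a deviation,
$J_{i,T}\le\E^u[\Gamma_i]+2\eps+o(1)$, and $x_T$ converges with probability at
least $1-2\eps$.

Suppose that player $i$ deviates. Couple the play with an infinite play of
$u$, so that they agree until the first disobedience. Disobeying first at an
epoch $t<\theta\wedge N$ is an event determined by $h_t$, the recommendation
$a_{i,t}$, and the private randomization of player $i$. On this event,
Lemma~\ref{lem_threat} and (\ref{eq_obey}) bound the conditional cost from
below by
\[
\E^u[Z_{i,t+1}|h_t,a_{i,t}]-4\eps-o(1)
\ge\E^u[\Gamma_i|h_t,a_{i,t}]-5\eps-o(1).
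\]
Here we used optional stopping and
$Z_{i,\theta}\ge W_i(s_\theta)-\eps\ge\Gamma_i-\eps$. If player $i$ obeys and
$\theta\le N$, the conditional cost is at least $\Gamma_i-\eps-o(1)$. The
remaining event has probability at most $\eps$. Therefore
$J_{i,T}\ge\E^u[\Gamma_i]-6\eps-o(1)$, and we have a steady uniform
$7\eps$-equilibrium.

\emph{Part (c).} By (\ref{eq_full}), for every small $\eps$ there is a joint
policy under which $\mathcal D_\eps$ has probability one. Apply
Lemma~\ref{lem_steady}. Irreducibility forces $C=\mathcal S$, so every state has
a steady uniform $6\eps$-equilibrium with cost $(F_i(x^*))_i$. Under it,
$\limsup_T\|\E[x_T]-x^*\|_1\le2\eps$, which gives the first inequality of
(\ref{eq_def}) for $\tilde J$. Jensen's inequality gives $\tilde J\ge J$ under
every deviation, and hence the second.
\end{proof}

\noindent\textbf{Remark 2.} These policies are also approximate equilibria for
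all small discount rates $\lambda$. The discounted empirical distribution is
the mixture $x^{(\lambda)}=\sum_{T\ge1}\lambda^2T(1-\lambda)^{T-1}x_T$. By
concavity, the lower bound in (\ref{eq_def}) passes to $\E[F_i(x^{(\lambda)})]$,
up to an error that vanishes with $\lambda$. By steadiness, the upper bound
passes with an additional error $O(\eps)$.

\medskip
In the model of Xia (2025), players cannot observe each other, so threats are
unavailable. A direct argument applies instead. We write $x^j$ for the
marginal of $x$ on the states and actions of player $j$.

\begin{theorem}\label{thm_local}
Suppose that $\mathcal S=\times_j\mathcal S_j$, that
$p(s'|s,a)=\prod_jp_j(s_j'|s_j,a_j)$, and that each player observes only their
own states and actions. Suppose that each $F_i$ is a continuous function of
$(x^1,\dots,x^n)$ and is concave in $x^i$. Then a steady uniform
$\eps$-equilibrium exists for every initial state and every $\eps>0$. This
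covers (\ref{eq_var}) when each $r_j$ and $\ell_j$ depends only on $(s_j,a_j)$.
\end{theorem}

\begin{proof}
The invariant frequencies of chain $j$ form a polytope. Each vertex is the
stationary law of a recurrent class of a stationary deterministic policy
(Puterman, 1994). Consider the local policies under which, from $s_j$, the
frequency $x^j_T$ converges almost surely to a vertex. Let $\Lambda_j(s_j)$ be
the set of laws of the limit. It is nonempty, and it is convex by Kuhn's
theorem.

Let each player choose a law in the closure of $\Lambda_j(s_{j,0})$, and let
player $i$ pay the expectation of $F_i$ under the product law. This game is
multilinear on compact convex sets, so it has a Nash equilibrium, with some
cost $\gamma$. Choose local policies whose laws approximate this equilibrium so
closely that the limiting cost of each player $i$ is at most $\gamma_i+\eps/2$,
and no law in $\Lambda_i(s_{i,0})$ gives less than $\gamma_i-\eps/2$.

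Fix $i$. Let $G(x^i)$ be the expectation of $F_i$ over the limiting
frequencies of the other players. It is continuous and concave. By
independence, $J_{i,T}=\E[G(x_T^i)]+o(1)$ uniformly over the local policies of
player $i$. Put $m(s)=\inf_{\nu\in\Lambda_i(s)}\int G\,d\nu$. Since any action
can be used first, $m(s)\le\sum_{s'}p_i(s'|s,a)m(s')$ for all $a$. Thus
$m(s_{i,t})$ is a submartingale under every policy.

For a vertex $e$, we have $G(e)\ge m(s)$ at every state $s$ in its recurrent
class. By concavity, $G(x)\ge\sum_{s,a}x(s,a)m(s)$ for every invariant $x$. By a
martingale estimate, the distance of $x_T^i$ from the invariant polytope tends
to zero in probability, uniformly over policies. Hence
\[
\E[G(x^i_T)]\ge\frac1T\sum_{t<T}\E[m(s_{i,t})]-o(1)\ge m(s_{i,0})-o(1)
\ge\gamma_i-\eps/2-o(1).\qedhere
\]
\end{proof}

Finally, we show that the class of criteria cannot be enlarged.

\begin{theorem}\label{thm_converse}
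Let $f$ be continuous on a compact convex set $D\subset\mathbb R^d$. Consider
finite stochastic games with public histories in which each player has rewards
$r_i(s,a)\in D$ and the cost $F_i(x)=f(\sum_{s,a}x(s,a)r_i(s,a))$. The following
are equivalent.
\begin{itemize}
\item[(i)] The function $f$ is concave.
\item[(ii)] Every such two-player game has a uniform $\eps$-equilibrium at
every state, for every $\eps>0$.
\item[(iii)] The same holds for every such one-player game.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem~\ref{thm_main}(a) shows that (i) implies (ii). A dummy player shows
that (ii) implies (iii). Assume (iii). Let $a\in D$, and let $X$ be a random
point of $D$ with at most two values. Consider a player who receives $a$ until
choosing to leave, and then receives one realization of $X$ forever. The
limiting cost of any fixed policy is a convex combination of $f(a)$ and
$\E f(X)$. Leaving at $\lfloor T/2\rfloor$ costs $\E f((a+X)/2)+o(1)$ at horizon
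$T$. Thus (iii) implies
\begin{equation}\label{eq_nec}
\E f\Big(\frac{a+X}2\Big)\ge\min\{f(a),\E f(X)\}.
\end{equation}

Restrict $f$ to a segment, which we identify with $[0,1]$. Taking $X$ constant
and using continuity, we see that $f$ is quasi-concave. So its maximizers form
an interval $[l,l']$, and $f$ is nondecreasing before it and nonincreasing
after it. In particular, $f$ is differentiable almost everywhere.

Let $a\notin[l,l']$ be a point of differentiability. Whenever $f(b)\ne f(a)$,
put
\[
\zeta(b)=\frac{f((a+b)/2)-f(a)}{f(b)-f(a)} .
\]
If $f(b)<f(a)<f(b')$, choose $X\in\{b,b'\}$ with $\E f(X)=f(a)$. Then
(\ref{eq_nec}) gives $\zeta(b')\ge\zeta(b)$. Suppose that $\zeta(b)>1/2$ for some
$b$ with $f(b)<f(a)$. Applying this inequality successively to
$b_k=a+2^{-k}(l-a)$ gives
\[
f(b_k)-f(a)\ge\zeta(b)^k\,(f(l)-f(a)),\qquad k\ge0 .
\]
This contradicts differentiability at $a$. Hence $\zeta(b)\le1/2$, that is,
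$f((a+b)/2)\ge(f(a)+f(b))/2$ whenever $f(b)<f(a)$.

By continuity, this holds for every $a$ in the closure of
$[0,1]\setminus[l,l']$. When $f(a)=f(b)$, it follows from quasi-concavity. So
$f$ is concave and nondecreasing on $[0,l]$, constant on $[l,l']$, and concave
and nonincreasing on $[l',1]$. It is therefore concave on the segment, which
proves (i).
\end{proof}

\section{Examples}\label{sec_examples}

The first example shows that stationary policies do not suffice. There is one
state, and two microgrids choose outputs $a_1,a_2\in\{0,1\}$. Microgrid~1 pays
one unit when the outputs agree, and microgrid~2 pays one unit when they
differ. Each also pays the sample variance of its own output. If microgrid $i$
always chooses $1$ with probability $p_i$, the long-run costs are
\begin{equation}\label{eq_example}
\omega+p_1(1-p_1)\quad\text{and}\quad 1-\omega+p_2(1-p_2),\qquad
\omega=p_1p_2+(1-p_1)(1-p_2).
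\end{equation}
Each cost is strictly concave in the player's own probability, so every best
reply is pure. No pure pair is an equilibrium. By compactness, there is no
stationary $\eps$-equilibrium for small $\eps$.

For a pseudo mean $y\in[0,1]$, the two actions of microgrid~1 cost
$1-p_2+y^2$ and $p_2+(1-y)^2$. Their minimum is largest at $p_2=y$, where it
equals $1-y+y^2$. By Remark~1, $W_1=3/4$, and likewise $W_2=3/4$. Cycling
through the four action pairs gives each microgrid the cost $3/4$. By
(\ref{eq_super}), this cycle is a uniform $\eps$-equilibrium when deviations
are punished as in Lemma~\ref{lem_threat} with a smaller error. A stationary
punisher can impose only $\min\{p_2,1-p_2\}\le1/2$. Tracking the pseudo mean
is what raises the threat to $3/4$.

The second example explains our choice of centering. Modify the game so that
the first pair of outputs is repeated forever, by means of four absorbing
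states. Under $\tilde J$, the costs of any joint policy are given by
(\ref{eq_example}), where $p_1$ and $p_2$ are the probabilities used in the
first epoch. So for small $\eps$ there is no $\eps$-equilibrium for $\tilde J$,
even with history-dependent policies. The statement about $\tilde J$ in
Theorem~\ref{thm_main}(c) therefore does not extend to general transitions.
Under $J$, the sample variances vanish and $p_1=p_2=1/2$ is an equilibrium.

\section{Conclusion}\label{sec_conclusion}

We have shown that variance about the realized mean is compatible with uniform
equilibrium even when interests conflict. With public histories, this holds in
all finite two-player games, in all irreducible games, and in all finite games
with a temporary mediator. It also holds for separately controlled chains with
local observations and local rewards. For three or more players with general
transitions and no mediator, we have proved it under Property $(\mathrm E_n)$.
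The proofs use only the continuity and concavity of the criterion, and
concavity cannot be dropped.

Two questions remain. Our arguments give no explicit bound on the horizon
$T_0$ or on the duration of the mediation. Also, the threats use the public
history, and we do not know whether a broadcast of the team mean alone can
support them when the dynamics are coupled.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}\small
\item Alon, N., Gunby, B., He, X., Shmaya, E., Solan, E. (2022). Identifying the deviator. arXiv:2203.03744.
\item \emph{Approximate Equilibria in Multiplayer Blackwell Games} (2027). Preprint, arXiv:2612.40161.
\item Barakat, A., Panageas, I., Varvitsiotis, A. (2026). Convex Markov games and beyond: New proof of existence, characterization and learning algorithms for Nash equilibria. arXiv:2602.12181.
\item Baykal-G\"ursoy, M., Ross, K.W. (1992). Variability sensitive Markov decision processes. \emph{Mathematics of Operations Research} 17, 558--571.
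\item Bewley, T., Kohlberg, E. (1976). The asymptotic theory of stochastic games. \emph{Mathematics of Operations Research} 1, 197--208.
\item Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. \emph{Pacific Journal of Mathematics} 6, 1--8.
\item Br\'azdil, T., Chatterjee, K., Forejt, V., Ku\v{c}era, A. (2013). Trading performance for stability in Markov decision processes. arXiv:1305.4103.
\item Crawford, V.P. (1990). Equilibrium without independence. \emph{Journal of Economic Theory} 50, 127--154.
\item Filar, J.A., Kallenberg, L.C.M., Lee, H.-M. (1989). Variance-penalized Markov decision processes. \emph{Mathematics of Operations Research} 14, 147--161.
\item Flesch, J., Solan, E. (2022a). Equilibrium in two-player stochastic games with shift-invariant payoffs. arXiv:2203.14492. Published in \emph{Journal de Math\'ematiques Pures et Appliqu\'ees}.
\item Flesch, J., Solan, E. (2022b). Stochastic games with general payoff functions. arXiv:2208.12096. Published in \emph{Mathematics of Operations Research}.
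\item Hu, J., Xia, L. (2025). Mean-variance team stochastic games: Policy optimization and multi-agent reinforcement learning. arXiv:2503.22779.
\item Mashiah-Yaakovi, A. (2015). Correlated equilibria in stochastic games with Borel measurable payoffs. \emph{Dynamic Games and Applications} 5, 120--135.
\item Mertens, J.-F., Neyman, A. (1981). Stochastic games. \emph{International Journal of Game Theory} 10, 53--66.
\item Milman, E. (2006). Approachable sets of vector payoffs in stochastic games. \emph{Games and Economic Behavior} 56, 135--147.
\item Neyman, A. (2003). Stochastic games: Existence of the minmax. In \emph{Stochastic Games and Applications}, Kluwer.
\item Puterman, M.L. (1994). \emph{Markov Decision Processes}. Wiley.
\item Shimkin, N., Shwartz, A. (1993). Guaranteed performance regions in Markovian systems with competing decision makers. \emph{IEEE Transactions on Automatic Control} 38, 84--95.
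\item Sobel, M.J. (1994). Mean-variance tradeoffs in an undiscounted MDP. \emph{Operations Research} 42, 175--183.
\item Solan, E., Vieille, N. (2002). Correlated equilibrium in stochastic games. \emph{Games and Economic Behavior} 38, 362--399.
\item Vieille, N. (2000). Two-player stochastic games I and II. \emph{Israel Journal of Mathematics} 119, 55--126.
\item Xia, L. (2025). Team variance optimization of $n$-player stochastic games with separately controlled chains. arXiv:2507.22335.
\item Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. \emph{Proceedings of ICML}.
\end{list}

\end{document}
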